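# Perceptual Lossy Compression with Qubits: Exact Low-Rate Limits for Binary Sources and the Loss of Controllability

Claude

*Autonomous unpublished manuscript*

## Abstract

Without shared randomness, the distortion-perception (D-P) bound under MSE and the Wasserstein-2 distance is known exactly, and one minimum MSE encoder attains all of it. We study this problem when the compressed representation is a quantum state, while the source and the reconstruction stay classical.

Our main result is the exact limit of perfect perceptual compression for every memoryless binary source, at all rates below an explicit threshold. For fair bits the result covers every rate up to 1/4 qubit per symbol. The limit is the McEliece–Rodemich–Rumsey–Welch (MRRW) formula from coding theory. A converse based on per-symbol Holevo information cannot reach this formula, so we prove a block-matrix entropy inequality instead.

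We also consider every memoryless real source of finite variance, at every positive rate where Shannon's distortion is positive. There qubits strictly improve the classical bound wherever the perception constraint is active, but an asymptotically MSE-optimal encoder obtains none of the improvement. Hence no single encoder attains the quantum D-P bound.

## 1. Introduction

Perceptual compression asks for a reconstruction that is close to the source sample and is also distributed like the source (Blau & Michaeli, 2019). For squared error and no shared randomness, two facts describe the cost of this requirement.

First, perfect perceptual quality doubles the lowest achievable MSE (Yan et al., 2021). Second, the tradeoff is optimally controllable. When perception is measured by the Wasserstein-2 distance, a minimum MSE (MMSE) encoder is optimal at every perception level, and it suffices to interpolate the outputs of two decoders (Yan, Wen & Liu, 2022).

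Both proofs condition on the value of the compressed representation, and the interpolation lets two decoders read it. Neither step is available for a quantum state. In ordinary lossy compression this makes no difference, because Holevo's bound prevents qubits from improving on Shannon's distortion-rate function. Under a perception constraint, we show that both facts fail.

Our contributions are as follows.

- **An exact limit for binary sources at low rates.** For every Bernoulli source and all rates below an explicit threshold, we determine the lowest distortion at perfect perception. For fair bits and distortion $0.3\le\delta<1/2$, the optimal rate is $h(\frac12-\sqrt{\delta(1-\delta)})$, where $h$ is binary entropy. The converse holds at every block length. As $\delta\to1/2$, the ratio of required bits to required qubits is unbounded.
- **The loss of controllability.** Take any memoryless real source of finite variance and any rate $R>0$ with Shannon distortion $D(R)>0$. Qubits beat the classical bound at every perception level $P<D(R)$. However, an encoder that permits optimal MSE decoding cannot beat that bound with any decoder.

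The exact formula is proved only at perfect perception and in the stated range of rates. At higher rates we give codes but no matching converse.

## 2. Related Works

### 2.1. Distortion-Perception Tradeoff

Freirich et al. (2021) solved the MSE–Wasserstein tradeoff for a fixed observation, and Yan, Wen & Liu (2022) optimized the encoder as well. Shared randomness improves the tradeoff (Saldi et al., 2015; Wagner, 2022). Qu et al. (2025) characterized it for memoryless sources with any amount of shared randomness. Chen & Khisti (2026) survey the area. All of these works use classical messages.

### 2.2. Quantum Correlations and Bounds on Codes

The quantum cost of generating a prescribed joint distribution was studied by Winter (2005) and related to positive semidefinite rank by Jain et al. (2013). Here only the marginals and the distortion are prescribed, so a converse must allow arbitrary dependence across symbols.

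The closest work is Alrabiah & Guruswami (2026). They bound the rate of a binary error-correcting code by the Holevo information of any symmetric channel on which quantum posterior sampling has small enough error. Their pure-state and masked pure-state channels recover the two bounds of McEliece et al. (1977), and our binary codes use these same states.

They also show that mixed states strictly improve both MRRW bounds (see also Barg, 2026). One might therefore expect mixed states to give better compression too. Theorem 1 shows that, in its range, they do not.

Our induction over matrix blocks follows King (2003) and Beigi et al. (2020). The new step is a stronger block inequality, which also accounts for what the other symbols reveal about the current one.

## 3. Theory for the D-P Tradeoff with Qubits

### 3.1. Perceptual Lossy Compression with a Quantum Message

Logarithms are natural, so one qubit has rate $\log 2$. Let $X=(X_1,\dots,X_n)$ be i.i.d. with law $\mu$ on $\mathbb R$, of finite variance.

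An encoder maps $x$ measurably to a density matrix $\rho_x$ on $\mathbb C^M$. A decoder is a measurement (POVM) $E$ with outcome $Y\in\mathbb R^n$. The joint law is $\mu^n(dx)\operatorname{tr}(\rho_xE(dy))$. The terminals share no randomness and no entanglement. Rate, distortion and perception are
$$\tfrac1n\log M,\qquad \tfrac1n\mathbb E\|X-Y\|^2,\qquad \tfrac1nW_2^2(p_X,p_Y).$$

Let $D_q(R,P)$ be the infimum of the limiting distortion over code sequences with limiting rate at most $R$ and limiting perception at most $P$. All three limits are upper limits as $n\to\infty$. Classical codes are those with all $\rho_x$ diagonal. For them, Theorem 1 of Yan, Wen & Liu (2022), in the asymptotic form given by Qu et al. (2025), gives
$$D_c(R,P)=D(R)+\big(\sqrt{D(R)}-\sqrt P\big)_+^2, \tag{1}$$
where $D(R)$ is Shannon's distortion-rate function.

### 3.2. Theoretical Results

For $0<N<p\le1/2$, define
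$$\nu=\sqrt{N(1-N)},\qquad \delta(p,N)=\frac{2\,[\,p(1-p)-\nu^2\,]}{1+2\nu}. \tag{2}$$

**Theorem 1.** *Let $\mu$ be Bernoulli$(p)$ and $0<N<p\le 1/2$. Suppose that either*

*i) $5\nu+13\nu^2\le3p(1-p)$, or*

*ii) $p=1/2$ and $\nu\le1/5$.*

*Then $D_q(h(N),0)=\delta(p,N)$. Moreover, for every $n$, any code with $p_Y=p_X$ and distortion at most $\delta(p,N)$ has $\log M\ge n\,h(N)$.*

The proof is given in Appendix A.

**Remark 1.** The pair $(h(N),\delta(p,N))$ parametrizes the MRRW bound for constant-weight codes. For fair bits, the optimal rates at perfect perception and distortion $\delta$ are three familiar functions.

| Resource | Optimal rate | Name in coding theory |
|---|---|---|
| Bits, by (1) | $\log2-h\big(\frac{1-\sqrt{1-2\delta}}2\big)$ | Elias–Bassalygo |
| Qubits, for $\delta\ge0.3$ | $h\big(\frac12-\sqrt{\delta(1-\delta)}\big)$ | First MRRW |
| Bits and unlimited shared randomness (Saldi et al., 2015) | $\log2-h(\delta)$ | Gilbert–Varshamov |

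**Remark 2.** The usual converse would replace $\log M$ by a sum of per-symbol Holevo informations and then minimize over one-symbol channels. By Theorem 2 of Alrabiah & Guruswami (2026), that minimum is strictly below the first MRRW function for every $0<\delta<1/2$. So the usual converse is not tight in the range of Theorem 1 ii).

We next turn to general sources and the whole D-P curve.

**Theorem 2.** *Let $\mu$ have finite variance, and let $R>0$ satisfy $D(R)>0$.*

*i) $D_q(R,P)=D(R)$ for $P\ge D(R)$, and $D_q(R,P)<D_c(R,P)$ for $0\le P<D(R)$.*

*ii) Suppose a sequence of encoders with limiting rate at most $R$ admits decoders whose distortion tends to $D(R)$. Then any decoders for these encoders with limiting perception at most $P$ have distortion at least $D_c(R,P)-o(1)$.*

The proof is given in Appendix B.

**Remark 3.** It follows that no encoder sequence is optimal both at $P=\infty$ and at some $P<D(R)$. With bits, the receiver can choose the perception level after encoding at no cost. With qubits, the sender must choose between optimal MSE and the improved perceptual performance.

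## 4. Coding Frameworks

Let $t=\begin{pmatrix}a&c\\c&b\end{pmatrix}$ be the positive definite matrix with
$$t^2=\begin{pmatrix}1-p&\sqrt{p(1-p)-\nu^2}\\ \sqrt{p(1-p)-\nu^2}&p\end{pmatrix}.$$
The eigenvalues of $t^2$ are $N$ and $1-N$. Hence $\det t=\nu$, $(\operatorname{tr}t)^2=1+2\nu$ and $2c^2=\delta(p,N)$.

The two-qubit state $\sum_{i,j}t_{ij}|i\rangle|j\rangle$ has entanglement entropy $h(N)$. Measuring it gives two Bernoulli$(p)$ bits $(G,G')$ that differ with probability $\delta(p,N)$.

**Theorem 3.** *Let $U$ be a square-integrable real random variable independent of $(G,G')$. Obtain scalars $X$ and $X'$ from $(U,G)$ and $(U,G')$ by independent uses of one channel, and suppose $X\sim\mu$. For $k\in[0,1]$, put $Y=U+k(X'-U)$. Then*
$$D_q\big(I(X;U)+h(N),\ \mathbb E(X'-Y)^2\big)\le\mathbb E(X-Y)^2 .$$

The proof is given in Appendix C. We use the theorem in two ways.

**Framework A** takes $U=0$, $X=G$ and $k=1$. It attains the limit in Theorem 1.

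**Framework B** sends a classical description $U$ and uses qubits to correlate the decoder's sample with the part of the source that $U$ leaves undescribed. It gives the strict improvement in Theorem 2.

For fair bits, take $U$ uniform on $\{0,1\}$, $X=U\oplus G$ and $k=1$. Framework B then has distortion $\delta(p,N)$ at rate $\log2-h(p)+h(N)$. Optimizing over $(p,N)$ gives the second MRRW function.

## 5. Numerical Illustration

The table evaluates the formulas of Remark 1, in bits or qubits per symbol.

| $\delta$ | Bits | Qubits | Bits with shared randomness |
|---|---|---|---|
| 0.30 | 0.312 | 0.250 | 0.119 |
| 0.40 | 0.150 | 0.081 | 0.029 |
| 0.45 | 0.073 | 0.025 | 0.007 |
| 0.49 | 0.0145 | 0.0015 | 0.0003 |

For $\delta=\frac12-\nu$ and $\nu\to0$, the three rates in nats are asymptotic to $\nu$, $2\nu^2\log(1/\nu)$ and $2\nu^2$.

The second MRRW function falls below the first when $\delta$ is less than about $0.273$. So Theorem 1 ii) covers most of the range in which Framework A could be optimal for fair bits.

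## 6. Conclusion

The doubling of MSE and the optimality of a single encoder both depend on the message being classical. With qubits, the low-rate limit of perfect perceptual compression for binary sources is the MRRW formula. We conjecture, but have not proved, that the second MRRW function is the limit for fair bits at all rates.

## A. Proof of Theorem 1

Framework A gives achievability, so we prove the converse.

Matrix norms and inner products are Frobenius, and $|C|=(C^\dagger C)^{1/2}$. Write $\delta=\delta(p,N)$ and
$$\psi(u)=u\log u,\qquad \eta(u,v)=\psi(u+v)-\psi(u)-\psi(v).$$
The function $\eta$ is concave and homogeneous of degree one, hence superadditive.

For $T=\begin{pmatrix}A&C\\C^\dagger&B\end{pmatrix}\succeq0$, let $T_d=A\oplus B$ and $T_o=T-T_d$. Let $d_r$ and $o_r$ be the Euclidean norms of row $r$ of $T_d$ and $T_o$. Row $r$ of $|T_o|=|C^\dagger|\oplus|C|$ also has norm $o_r$. Put
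$$\Psi(T)=\operatorname{tr}\psi(T^2)-\operatorname{tr}\psi(T_d^2)-\operatorname{tr}\psi(T_o^2).$$

**Lemma 1.** *Under either hypothesis of Theorem 1, there are real numbers $\kappa_0,\kappa_1,\gamma$ such that every $T\succeq0$, with blocks of any size, satisfies*
$$\Psi(T)-\sum_r\eta(d_r^2,o_r^2)\le\kappa_0\|A\|^2+\kappa_1\|B\|^2+(\kappa_0+\kappa_1+2\gamma)\|C\|^2, \tag{3}$$
*with equality for the matrix $t$ of Section 4.*

### A.1. From Lemma 1 to the Converse

Let $\bar\kappa=(1-p)\kappa_0+p\kappa_1$. Equality at $t$ reads
$$h(p)-h(N)=\bar\kappa+\gamma\delta. \tag{4}$$
Applying (3) to the projection onto $(\sqrt{1-p},\sqrt p)$ gives $h(p)\le\bar\kappa+2\gamma p(1-p)$. Since $\delta<2p(1-p)$, it follows that $\gamma>0$.

Let $W$ be any matrix whose rows and columns carry labels in $\{0,1\}^n$, with repeated labels allowed. Let $\pi(x,y)$ be the squared norm of its $(x,y)$ block, and let $\pi_1,\pi_2$ be the marginals of $\pi$. Define
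$$\Gamma(W)=\operatorname{tr}\psi(W^\dagger W)-\tfrac12\sum_x\psi(\pi_1(x))-\tfrac12\sum_y\psi(\pi_2(y)),$$
$$\mathrm{Cost}(W)=\sum_{x,y}\pi(x,y)\sum_{i=1}^n\Big[\tfrac12(\kappa_{x_i}+\kappa_{y_i})+\gamma\,\mathbf 1\{x_i\ne y_i\}\Big].$$
We prove $\Gamma(W)\le\mathrm{Cost}(W)$ by induction on $n$. For $n=0$, this is superadditivity of $\psi$.

*Reduction to positive matrices.* Give $|W^\dagger|$ the row labels of $W$ on both sides, and give $|W|$ the column labels. Then $\Gamma(W)$ is the average of $\Gamma(|W^\dagger|)$ and $\Gamma(|W|)$. The same holds for the $\kappa$ terms of the cost.

Let $S$ and $S'$ be the diagonal matrices with entries $(-1)^{x_i}$ and $(-1)^{y_i}$. The mass of $\{x_i\ne y_i\}$ is $\frac12(\|W\|^2-\operatorname{tr}W^\dagger SWS')$. For a singular value decomposition $W=U\Sigma V^\dagger$,
$$\operatorname{tr}W^\dagger SWS'=\langle\Sigma^{\frac12}U^\dagger SU\Sigma^{\frac12},\ \Sigma^{\frac12}V^\dagger S'V\Sigma^{\frac12}\rangle\le\tfrac12\operatorname{tr}\big[(|W^\dagger|S)^2\big]+\tfrac12\operatorname{tr}\big[(|W|S')^2\big].$$
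Because $\gamma>0$, $\mathrm{Cost}(W)$ is at least the average of the two new costs. So we may assume $W=T\succeq0$, with the same labels on rows and columns.

*Induction step.* Split $T$ into blocks by the first bit, and label the blocks by the remaining bits. Then
$$\Gamma(T)-\Gamma(A)-\Gamma(B)-\Gamma(C)-\Gamma(C^\dagger)=\Psi(T)-\sum_x\eta\Big(\sum_{r\text{ labelled }x}d_r^2,\sum_{r\text{ labelled }x}o_r^2\Big).$$
By superadditivity of $\eta$ and (3), this is at most the cost of the first coordinate. The induction hypothesis for the four blocks completes the step.

*Application to a code.* If $p_Y=p_X$, take the blocks $W_{xy}=(\mu^n(x)\rho_x)^{1/2}E(\{y\})^{1/2}$. Then $\pi$ is the law of $(X,Y)$ and $\operatorname{rank}W\le M$. Hence $\Gamma(W)\ge nh(p)-\log M$. If the distortion is $D'$, then (4) gives
$$\tfrac1n\log M\ge h(N)+\gamma(\delta-D'). \tag{5}$$

If the perception only tends to zero, the decoder can apply an optimal Wasserstein coupling to make $p_Y=p_X$. This changes the root MSE by $o(1)$. Thus (5) proves both assertions of Theorem 1.

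### A.2. An Integral Formula

It remains to prove Lemma 1. By padding with zeros and by continuity, assume $T\succ0$ and that $C$ is square and invertible. Set
$$K=ab/c^2=1+2\nu/\delta .$$
Hypothesis i) says $K\le8/5$. Hypothesis ii) says $a=b$ and $K\le7/3$.

For $u>0$, as $\Lambda\to\infty$,
$$4\int_0^\Lambda\zeta\log(u+\zeta)\,d\zeta=2\Lambda^2\log\Lambda-\Lambda^2+4u\Lambda-u^2(1+2\log\Lambda)+\psi(u^2)+o(1).$$
Sum this over the eigenvalues of $T$, and subtract the same sum for $T_d$. With $J_\zeta=(A+\zeta)^{-1/2}C(B+\zeta)^{-1/2}$, we obtain
$$\operatorname{tr}\psi(T^2)-\operatorname{tr}\psi(T_d^2)=\lim_{\Lambda\to\infty}\Big[4\int_0^\Lambda\zeta\log\det(I-J_\zeta^\dagger J_\zeta)\,d\zeta+2\|C\|^2(1+2\log\Lambda)\Big]. \tag{6}$$

### A.3. Proof of Lemma 1 under Hypothesis i)

Write $-\log(1-u)=u+\theta(u)$, where $\theta(u)=\sum_{m\ge2}u^m/m$. The linear term in (6) can be evaluated in eigenbases of $A$ and $B$, using
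$$\int_0^\Lambda\frac{\zeta\,d\zeta}{(u+\zeta)(v+\zeta)}=\log\Lambda-1-\int_0^1\log(wu+\bar wv)\,dw+o(1),\qquad \bar w=1-w.$$
Let $\mathcal L_w$ be the positive operator $V\mapsto wAV+\bar wVB$ on matrices. Then $\Psi=\Psi_1+\Psi_2$, where
$$\Psi_1=6\|C\|^2+4\int_0^1\big[\langle C,(\log\mathcal L_w)C\rangle-\operatorname{tr}(|C|^2\log|C|)\big]dw,$$
$$\Psi_2=-4\int_0^\infty\zeta\operatorname{tr}\theta(J_\zeta^\dagger J_\zeta)\,d\zeta .$$
Below, $\sum^0$ and $\sum^1$ run over the upper and lower rows of $T$, and $z_r=d_r^2/o_r^2$.

**Step 1: bounding $\Psi_2$.** Let $C=\sum_jc_ju_jv_j^\dagger$ be a singular value decomposition. Put $a_j=u_j^\dagger Au_j$ and $b_j=v_j^\dagger Bv_j$.

For an index set $\mathcal I$, compress $J_\zeta$ between the spans of $\{(A+\zeta)^{1/2}u_j\}_{j\in\mathcal I}$ and $\{(B+\zeta)^{1/2}v_j\}_{j\in\mathcal I}$. By Hadamard's determinant inequality for the two Gram matrices, the squared modulus of its determinant is at least
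$$\prod_{j\in\mathcal I}\frac{c_j^2}{(a_j+\zeta)(b_j+\zeta)}.$$
It is also at most the product of the $|\mathcal I|$ largest eigenvalues of $J_\zeta^\dagger J_\zeta$. So these eigenvalues weakly log-majorize the displayed ratios, and each of their positive power sums is at least as large. Hence
$$\Psi_2\le\sum_jc_j^2\,g\Big(\frac{a_j}{c_j},\frac{b_j}{c_j}\Big),\qquad g(x,y)=-4\int_0^\infty\zeta\,\theta\Big(\frac1{(x+\zeta)(y+\zeta)}\Big)d\zeta .$$

Each function $((x+\zeta)(y+\zeta))^{-m}$ is convex and decreasing. So $g$ is concave and increasing on $\{x,y>0,\ xy>1\}$. Let $g_0+\ell_0x+\ell_1y$ be its tangent plane at $(a/c,b/c)$, so that $\ell_0,\ell_1\ge0$.

By Cauchy–Schwarz on rows, $\sum_ja_jc_j=\operatorname{tr}(A|C^\dagger|)\le\sum^0d_ro_r$, and likewise for $B$. Therefore
$$\Psi_2\le g_0\|C\|^2+\ell_0\sum\nolimits^0o_r^2\sqrt{z_r}+\ell_1\sum\nolimits^1o_r^2\sqrt{z_r}, \tag{7}$$
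with equality at $t$.

**Step 2: bounding $\Psi_1$.** We use complex interpolation, in the manner of Sutter et al. (2017). By homogeneity, let $\|C\|=1$, and write $C=U|C|$. Fix $w\in(0,1)$. On the upper and lower rows respectively, define diagonal matrices
$$F_r=(wz_r+\bar wK)^{-1/2},\qquad H_r=(\bar wz_r+wK)^{-1/2}.$$
For complex $\xi$, put
$$V_\xi=F^{\xi/2}U|C|^{1-\xi/2}H^{\xi/2},\qquad \Phi(\xi)=\mathcal L_w^{\xi/2}V_\xi .$$
The function $\Phi$ is analytic and bounded on $0\le\operatorname{Re}\xi\le1$. On the imaginary axis, $\|\Phi\|=1$. On $\operatorname{Re}\xi=1$, Cauchy–Schwarz gives
$$\begin{aligned}\|\Phi\|^2&=w\operatorname{tr}(AV_\xi V_\xi^\dagger)+\bar w\operatorname{tr}(BV_\xi^\dagger V_\xi)\\
&\le w\,\|F^{\frac12}AF^{\frac12}\|\,\|H^{\frac12}|C|H^{\frac12}\|+\bar w\,\|F^{\frac12}|C^\dagger|F^{\frac12}\|\,\|H^{\frac12}BH^{\frac12}\|.\end{aligned}$$
Here we used that imaginary powers are unitary, and that $\||C|^{1/2}H|C|^{1/2}\|=\|H^{1/2}|C|H^{1/2}\|$.

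From $F_rF_{r'}\le(F_r^2+F_{r'}^2)/2$ we get $\|F^{1/2}AF^{1/2}\|^2\le\sum^0F_r^2d_r^2$. The other three norms are bounded in the same way. A second use of Cauchy–Schwarz gives
$$\|\Phi\|^2\le K^{-\frac12}\Big[\sum\nolimits^0F_r^2(wd_r^2+\bar wKo_r^2)\Big]^{\frac12}\Big[\sum\nolimits^1H_r^2(\bar wd_r^2+wKo_r^2)\Big]^{\frac12}=K^{-\frac12}.$$

By the three-lines theorem, $\|\Phi(\xi)\|^2\le K^{-\xi/2}$ for $0\le\xi\le1$, with equality at $\xi=0$. Differentiating there yields
$$\langle C,(\log\mathcal L_w)C\rangle-\operatorname{tr}(|C|^2\log|C|)\le-\sum\nolimits^0o_r^2\log F_r-\sum\nolimits^1o_r^2\log H_r-\tfrac12\log K .$$
Integrating over $w$ and restoring the scale,
$$\Psi_1\le(6-2\log K)\|C\|^2+\sum_ro_r^2f(z_r),\qquad f(z)=2\int_0^1\log(wz+\bar wK)\,dw. \tag{8}$$
Equality holds at $t$, because $xy=K$ implies $(wx^2+\bar wK)(\bar wy^2+wK)=K(wx+\bar wy)^2$.

**Step 3: concavity of $f(z)-\eta(z,1)$.** We claim that
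$$\int_0^1\frac{w^2\,dw}{(wz+\bar wK)^2}\ge\frac1{z\,(z+K+\sqrt{Kz})}. \tag{9}$$
Put $u=\frac12|\log(z/K)|$. The case $u=0$ is an equality. For $u>0$, the integral equals
$$\frac{\cosh u-u/\sinh u}{2z\sqrt{Kz}\,\sinh^2u}.$$
So (9) is equivalent to
$$\frac{(\cosh u+2)\sinh u}{2\cosh u+1}-u\ge0 .$$
The left side vanishes at $0$, and its derivative is $2(\cosh u-1)^2(\cosh u+1)/(2\cosh u+1)^2\ge0$. This proves (9).

For $K\le8/5$,
$$2(z+1)-(z+K+\sqrt{Kz})=\big(\sqrt z-\tfrac12\sqrt K\big)^2+2-\tfrac54K\ge0 .$$
Hence $-f''(z)\ge1/(z(z+1))=-\partial_z^2\eta(z,1)$, as required.

**Step 4: taking tangents.** The functions $f(z)+\ell_i\sqrt z-\eta(z,1)$, for $i=0,1$, are therefore concave. Bound them by their tangents at $z=a^2/c^2$ and $z=b^2/c^2$, respectively.

Now add (7) and (8), and use $\eta(d_r^2,o_r^2)=o_r^2\eta(z_r,1)$. This bounds the left side of (3) by a fixed linear combination of $\|A\|^2$, $\|B\|^2$ and $\|C\|^2$, with equality at $t$. That is (3).

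### A.4. Proof of Lemma 1 under Hypothesis ii)

Put $s=c/a$, so that $3/7\le s^2<1$.

**Step 1: a second formula for $\Psi$.** Let $Q(\xi)=\|(T_o-\xi T_d)_+\|^2$, where $(\cdot)_+$ is the positive part. We claim that
$$\Psi(T)=\int_0^1\frac4\xi\Big[\|C\|^2-\frac{Q(\xi)}{1-\xi^2}\Big]d\xi. \tag{10}$$
Identities of this type also follow from Heinävaara (2025). We derive this one from (6).

Let $\lambda_j(\xi)$ be the positive part of the $j$th largest eigenvalue of $T_o-\xi T_d$, for $j$ up to the size of $C$. It is Lipschitz and nonincreasing, and it vanishes near $\xi=1$. Its value $\lambda_j(0)=c_j$ is the $j$th singular value of $C$.

By congruence, the number of singular values of $J_\zeta$ above $\xi$ equals the number of $j$ with $\lambda_j(\xi)>\xi\zeta$. Hence the integral term in (6) equals
$$-\sum_j\int_0^1\frac{4\xi}{1-\xi^2}\min\{\lambda_j(\xi)/\xi,\ \Lambda\}^2\,d\xi .$$
The minimum switches at $\xi=(c_j+o(1))/\Lambda$. So the $j$th integral is
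$$2c_j^2+4c_j^2\log(\Lambda/c_j)+\int_0^1\frac4\xi\Big[\frac{\lambda_j(\xi)^2}{1-\xi^2}-c_j^2\Big]d\xi+o(1).$$
Substituting into (6) gives (10).

**Step 2: a lower bound on $Q$.** For $\xi\ge s$, we use $Q\ge0$. For $\xi=s\tau$ with $0<\tau<1$, set
$$m=1-\tau,\quad v_r=\frac{s\,d_r}{o_r}-1,\quad k(v)=\frac{\min(v,1)}2,\quad e_r=\tau k(v_r),\quad F_r=1-e_r .$$
Let $F=\operatorname{diag}(F_r)$. The matrix $\Pi=\frac m2F(T_o+|T_o|)F$ is positive semidefinite, so
$$Q(\xi)\ge2\operatorname{tr}\big[\Pi(T_o-\xi T_d)\big]-\|\Pi\|^2 .$$

Let $\pi_{rr'}=|(T_o)_{rr'}|^2$. This array is symmetric, with row sums $o_r^2$. The matrices $T_o$ and $|T_o|$ occupy disjoint blocks and have the same row norms. Therefore AM–GM and Cauchy–Schwarz give
$$2\operatorname{tr}(\Pi T_o)=m\sum_{r,r'}\pi_{rr'}F_rF_{r'},\qquad 2\operatorname{tr}(\Pi T_d)\le m\sum_rF_r^2d_ro_r,$$
$$\|\Pi\|^2\le\frac{m^2}4\Big[\sum_{r,r'}\pi_{rr'}F_r^2F_{r'}^2+\sum_ro_r^2F_r^4\Big]=\frac{m^2}8\sum_{r,r'}\pi_{rr'}(F_r^2+F_{r'}^2)^2 .$$

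For a pair of rows, put $\chi=(F_r^2+F_{r'}^2)/2$, $S=e_r+e_{r'}$ and $V=(e_r^2+e_{r'}^2)/2$. Expanding,
$$2mF_rF_{r'}-m^2\chi^2=m^2+2m\tau\chi-4mV+m\,[S^2-m(S-V)^2].$$
Since $(S-V)^2\le S^2/m+V^2/\tau$, the last term is at least $-m^2(e_r^4+e_{r'}^4)/(2\tau)$.

Sum against $\pi/2$, and use $\xi d_r=\tau(1+v_r)o_r$. This gives
$$Q(s\tau)\ge\sum_ro_r^2\,m\Big[\frac m2-\tau v_r+\tau^2\beta(\tau,v_r)\Big],$$
where, with $k=k(v)$,
$$\beta(\tau,v)=2vk-\tau vk^2-2k^2-\tfrac12m\tau k^4 .$$

Define
$$w(\tau)=\frac{1-\tau}{1-s^2\tau^2},\qquad\alpha=2\int_0^1w\,d\tau,\qquad \mathcal G(v)=4\int_0^1w\,\tau\,\beta(\tau,v)\,d\tau .$$
Then (10) yields
$$\Psi(T)\le\sum_ro_r^2\,[\,\alpha'+2\alpha v_r-\mathcal G(v_r)\,], \tag{11}$$
where $\alpha'$ depends only on $s$. Equality holds at $t$, for which $v_r=0$ and $Q(\xi)=c^2(1-\xi/s)_+^2$.

**Step 3: reduction to one variable.** Let $y=(1+v)^2$. Let $\omega(v)$ be the amount by which $\eta(y/s^2,1)$ lies below its tangent in $y$ at $y=1$. We have $2\alpha v=\alpha(y-1)-\alpha v^2$ and $o_r^2y_r=s^2d_r^2$. So (3) follows from (11) once we prove
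$$\alpha v^2+\mathcal G(v)\ge\omega(v)\qquad(v\ge-1). \tag{12}$$

Explicitly,
$$\beta=\begin{cases}v^2\big(\frac12-\frac{\tau v}4-\frac{m\tau v^2}{32}\big),&|v|\le1,\\[2pt] v\big(1-\frac\tau4\big)-\frac12-\frac{m\tau}{32},&v\ge1.\end{cases}$$
Thus $\beta\ge0$, and the left side of (12) increases with $w$. The right side decreases with $s$, because $\partial_y^2\omega=1/(y(s^2+y))$.

It therefore suffices to take $s^2=\sigma:=3/7$ and to replace $w$ by $(1-\tau)(1+\sigma\tau^2+\sigma^2\tau^4)$. Call the resulting left side $L(v)$. The relevant moments are
$$2\!\int\! w=1+\tfrac\sigma6+\tfrac{\sigma^2}{15}=1.08367\ldots,\qquad 4\!\int\! w\tau=\tfrac23+\tfrac\sigma5+\tfrac{2\sigma^2}{21}=0.76987\ldots,$$
$$4\!\int\! w\tau^2=\tfrac13+\tfrac{2\sigma}{15}+\tfrac{\sigma^2}{14}=0.40359\ldots$$
Using $m\tau\le1/4$, we get
$$L(v)\ge v^2(1.46-0.1v)\quad(|v|\le1),\qquad L'(v)\ge2.16v+0.66\quad(v>1). \tag{13}$$

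**Step 4: bounding $\omega$.** We have $\omega(0)=\omega'(0)=0$. With $q=1+v$,
$$\omega''=\frac2\sigma\log\frac{q^2(1+\sigma)}{\sigma+q^2}+\frac4{\sigma+q^2},\qquad\omega'''=\frac{4(\sigma-q^2)}{q(\sigma+q^2)^2}.$$
So $\omega''(0)=2.8$. The maximum of $\omega''$ is attained at $q^2=\sigma$ and equals $\frac{14}3(1+\log\frac57)<3.1$.

*Case $-1\le v\le0$.* Put $u=-v$. For $\sigma\le q^2\le1$,
$$-\omega'''=4\cdot\frac{q^2-\sigma}{q^3}\cdot\frac{q^2}{(\sigma+q^2)^2}\le4\cdot\frac47\cdot\frac7{12}<1.5 .$$
For smaller $q$, $\omega'''$ is positive. Hence $\omega''\le\min(2.8+1.5u,\,3.1)$.

For $u\le0.2$, this gives $\omega\le1.4u^2+0.25u^3\le L$. For $u\ge0.2$, it gives $\omega\le1.55u^2-0.03u+0.002$. Then (13) implies
$$L-\omega\ge0.1u^3-0.09u^2+0.03u-0.002 .$$
This cubic is increasing, and it is positive at $u=0.2$.

*Case $0\le v\le1$.* Here $-\omega'''\ge1.12/q^3$, so
$$\omega''\le2.24+0.56/q^2\le2.8-0.42v .$$
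It follows that $\omega\le v^2(1.4-0.07v)\le L$, and that $\omega'(1)\le2.59$.

*Case $v\ge1$.* Here $\omega''\le\omega''(1)=\frac{14}3\log\frac{40}{31}+\frac{28}{31}<2.1$. So $\omega'\le2.1v+0.49<L'$, and the inequality at $v=1$ extends to all larger $v$.

This proves (12), and with it Lemma 1 and Theorem 1. ∎

## B. Proof of Theorem 2

We use two standard facts. First, $D(\cdot)$ is convex, nonincreasing and tends to zero. It is therefore continuous at $R$ and strictly decreasing on $[0,R]$. Second, any estimate of an i.i.d. block $X$ from a variable $V$ has per-symbol MSE at least $D(I(X;V)/n)$.

### B.1. Part i)

Holevo's bound $I(X;Y)\le\log M$ gives $D_q(R,P)\ge D(R)$. For $P\ge D(R)$, classical codes attain this value by (1).

Now let $P<D(R)$. In this subsection $X$ is a single symbol. We first show that
$$\beta_0:=\inf\{\mathbb E|X-V|:I(X;V)\le R\}>0 .$$
Let bars denote clipping to $[-L,L]$. Then $(X-\bar V)^2\le2(X-\bar X)^2+4L|X-V|$. So $\beta_0=0$ would force $D(R)=0$.

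Take $p=1/2$ and $\nu$ small. Regard $G$ and $G'$ as signs, so that $\mathbb E GG'=2\nu$. Put $\epsilon=h(N)$, and note that $\epsilon=o(\nu)$. By convexity of $D(\cdot)$, there is a variable $U=\mathbb E[X|U]$ with
$$I(X;U)\le R-\epsilon,\qquad D(R)\le d:=\mathbb E(X-U)^2\le D(R)+O(\epsilon).$$

Given $(U,G)$, generate $X$ by evaluating its conditional quantile function at a uniform point. Choose this point in $(\frac12,1)$ if $G=1$, and in $(0,\frac12)$ if $G=-1$. This preserves the law of $(U,X)$. Moreover,
$$\mathbb E[X-U\mid U,G]=G\,\beta(U),$$
where $\beta(U)$ is the conditional mean absolute deviation from a conditional median. In particular, $\mathbb E\beta(U)\ge\beta_0$.

Apply Theorem 3 with $k=1-\sqrt{P/d}$, which is bounded away from zero. Then $\mathbb E(X'-Y)^2=P$, and
$$\mathbb E(X-Y)^2=d+(\sqrt d-\sqrt P)^2-4k\nu\,\mathbb E\beta(U)^2\le D_c(R,P)+o(\nu)-4k\nu\beta_0^2 .$$
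This is below $D_c(R,P)$ for small $\nu$.

### B.2. Part ii)

Let $E$ be the decoder whose distortion tends to $D(R)$, and let $Z$ be its output. The two standard facts give $I(X;Z)\ge nR-o(n)$. Hence
$$\Delta:=\log M-I(X;Z)=o(n).$$

Let $Y$ be the output of the other decoder. Using an optimal coupling and private randomness, this decoder can also produce $X'\sim\mu^n$ with $\mathbb E\|X'-Y\|^2\le n(P+o(1))$. Write $E'$ for the measurement with outcome $Z'=(Y,X')$.

**Step 1: placing $Z$ and $Z'$ on one probability space.** Write $E(dz)=M\omega_z\,\tau(dz)$, where $\tau=\operatorname{tr}E/M$ and each $\omega_z$ is a density matrix. Define
$$\tilde\rho_x=\int\operatorname{tr}(\rho_xE(dz))\,\omega_z=\int\operatorname{tr}(\rho_x\omega_z)\,E(dz).$$
The operator Jensen inequality for the logarithm gives the following bound on quantum relative entropy (compare Buscemi et al., 2023):
$$\mathrm{KL}(\rho_x\|\tilde\rho_x)\le-\operatorname{tr}(\rho_x\log\tilde\rho_x)\le-\mathbb E[\log\operatorname{tr}(\rho_x\omega_Z)\mid x]=\log M-\mathrm{KL}(p_{Z|x}\|\tau).$$
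The average of the right side over $x$ is at most $\Delta$.

Consider the Markov law
$$p'(dx,dz,dz')=\mu^n(dx)\operatorname{tr}(\rho_xE(dz))\operatorname{tr}(\omega_zE'(dz')).$$
By data processing, $\mathrm{KL}(p_{XZ'}\|p'_{XZ'})\le\Delta$. From now on we work under the law $q=p_{XZ'}\,p'_{Z|XZ'}$. It has the true $(X,Z')$ marginal, and $\mathrm{KL}(q\|p')\le\Delta$.

Under $p'$, the two transition kernels have densities at most $M$ with respect to $\tau$ and $\operatorname{tr}E'/M$. The chain rule for relative entropy therefore gives, under $q$,
$$I(X;Z)\le\log M+\Delta,\qquad I(Z';Z)\le\log M+\Delta,\qquad I(X;Z'|Z)\le\Delta. \tag{14}$$

**Step 2: revealing a few coordinates.** We use the conditioning argument of Raghavendra & Tan (2012). Fix $\varepsilon>0$ and a finite scalar quantizer $X_i\mapsto\bar X_i$ with MSE at most $\varepsilon^2$. Let $m=\lceil\sqrt{n(\Delta+1)}\rceil$, so that $m=o(n)$ and $\Delta/m\to0$.

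Apply the chain rule along $m$ independent uniform indices. This yields a set $\mathcal S$ of fewer than $m$ indices such that $V=(Z,\bar X_{\mathcal S})$ satisfies
$$\frac1n\sum_iI(\bar X_i;Z'|V)\le\frac\Delta m .$$

Write $\|\cdot\|_n^2=\frac1n\mathbb E\|\cdot\|^2$, and put $\tilde X=\mathbb E[X|V]$ and $\hat X=\mathbb E[X|V,Z']$. The map $X\mapsto\hat X-\tilde X$ is an orthogonal projection. Applying Pinsker's inequality to the bounded variables $\bar X_i$ therefore gives
$$\|\hat X-\tilde X\|_n\le\varepsilon+o(1).$$

By (14), both $I(X;V)$ and $I(X';V)$ are at most $nR+o(n)$. So both $\|X-\tilde X\|_n^2$ and $\|X'-\tilde X\|_n^2$ are at least $D(R)-o(1)$. Since $Y$ is a function of $Z'$,
$$\begin{aligned}\|X-Y\|_n^2&=\|X-\hat X\|_n^2+\|\hat X-Y\|_n^2\\
&\ge\big(\sqrt{D(R)}-\varepsilon\big)_+^2+\big(\sqrt{D(R)}-\sqrt P-\varepsilon\big)_+^2-o(1).\end{aligned}$$
Letting $\varepsilon\to0$ completes the proof. ∎

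## C. Proof of Theorem 3

Assume $I=I(X;U)<\infty$, and fix $\varepsilon>0$. In this appendix, superscripts denote blocks. We first describe a two-party experiment and then turn it into a code.

**The experiment.** Draw a codebook of $\lceil e^{n(I+\varepsilon)}\rceil$ words with i.i.d. entries distributed as $U$. Give both parties the same uniform index, which selects a word $U^n$. Also give them $n$ copies of the state $\sum t_{ij}|i\rangle|j\rangle$. They measure their halves and apply the channel locally, obtaining $X^n$ and $X'^n$.

The soft covering lemma (Cuff, 2013) states that, at codebook rates above $I(X;U)$, the expected total variation distance between the channel output law and $\mu^n$ tends to zero. It applies to both $X^n$ and $X'^n$.

Averaged over codebooks, the triples $(U_i,X_i,X_i')$ are i.i.d. We can therefore fix codebooks for which both distances tend to zero, and for which the empirical second moments of the triples converge in probability to their one-symbol values.

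**Two corrections.** First, project the entangled state onto its typical Schmidt vectors and renormalize. Its Schmidt rank is now at most $e^{n(h(N)+\varepsilon)}$, and the outcome law changes by $o(1)$ in total variation.

Second, let each party apply a maximal coupling to its own sequence, so that $X^n$ and $X'^n$ both have law exactly $\mu^n$. The sequences change with probability $o(1)$.

**The output.** The second party outputs $Y^n=U^n+k(X'^n-U^n)$ if $\|U^n\|^2\le n(\mathbb EU^2+1)$. Otherwise it outputs $Y^n=X'^n$.

The variables $\|X^n\|^2/n$, $\|X'^n\|^2/n$ and $\|Y^n\|^2/n$ are uniformly integrable. Hence
$$\tfrac1n\mathbb E\|X^n-Y^n\|^2\to\mathbb E(X-Y)^2,\qquad\tfrac1n\mathbb E\|X'^n-Y^n\|^2\to\mathbb E(X'-Y)^2 .$$
Since $X'^n\sim\mu^n$, the second quantity bounds the perception.

**The code.** The second party's system consists of the index and its half of the truncated state. Its dimension is at most $2e^{n(I+h(N)+2\varepsilon)}$. Let $\rho_x$ be its conditional state given the first party's outcome $X^n=x$.

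This outcome has law exactly $\mu^n$. So an encoder that observes the source block $x$ and sends $\rho_x$ reproduces the joint law of $(X^n,Y^n)$, with nothing shared in advance. Letting $\varepsilon\to0$ along a diagonal sequence proves the theorem. ∎
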